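# Iterations of Bounded $q$-Variation for Lipschitzian Pseudocontractions and a Characterization of Superreflexivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $T$ be a Lipschitzian pseudocontraction of a closed convex subset $C$ of a real Banach space $X$. Suppose that a bound is known for the diameter of $C$, or for the distance from the initial point to the fixed point set. We construct an iteration that converges in norm to a fixed point whenever $X$ is superreflexive. Its residual after $n$ evaluations of $T$ is $O(n^{-1}\log^3 n)$, and its $q$-variation is bounded independently of $T$ for a finite $q$ depending only on $X$. The proof uses the recent fixed point theorem for reflexive spaces and does not give $q$ explicitly. Conversely, if $X$ is not superreflexive, no deterministic method with a uniform residual rate has such a bound, or even a uniform rate of metastability. In infinite-dimensional $L_p$, $1<p<\infty$, the infimum of the exponents attainable by such methods is $\max\{2,p\}$. Convergence and the variation bound extend to common fixed points of finite families when the superreflexive space is strictly convex. In certain spaces arbitrarily close to Hilbert space, no deterministic method converges, even weakly, to a common fixed point of every pair of nonexpansive mappings that has one.

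## 1. Introduction and Preliminaries

Throughout, $X$ is a real Banach space and $C\subset X$ is nonempty, closed and convex. For $T:C\to C$ we write $A=I-T$, and $F(T)$ is the fixed point set. The mapping $T$ is *pseudocontractive* if
$$\|x-y\|\le\|x-y+\lambda(Ax-Ay)\|,\qquad \forall x,y\in C,\ \lambda>0. \tag{1.1}$$
Every nonexpansive mapping satisfies (1.1). In a Hilbert space, (1.1) says that $A$ is monotone.

Mann's iteration can diverge for Lipschitzian pseudocontractions [1], and Ishikawa's theorem [2] requires compactness. In infinite dimensions, Mann's iteration need not converge in norm even for nonexpansive mappings [3]. Hybrid projection methods [4–6] remove these difficulties in Hilbert spaces. Our starting point is the following result of Ceng and Wen.

**Theorem CW** (see [7]). *Let $X$ be a Hilbert space, and let $T_1,\dots,T_N:C\to C$ be $L$-Lipschitzian pseudocontractions with $\Omega=\bigcap_iF(T_i)\ne\emptyset$. Take step sizes in a compact subinterval of $(0,1/(L+1))$ and perturbation parameters tending to zero. Then the perturbed hybrid scheme of [7] produces closed convex sets $C=C_1\supset C_2\supset\cdots\supset\Omega$ such that $x_n=P_{C_n}x_0$ converges strongly to $P_\Omega x_0$.*

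The proof yields more than convergence. The computation in [7, (2.48)] gives $\|x_n-x_s\|^2\le\|x_n-x_0\|^2-\|x_s-x_0\|^2$ for $1\le s<n$. Hence
$$\sum_k\|x_{s_k}-x_{s_{k-1}}\|^2\le\operatorname{dist}(x_0,\Omega)^2,\qquad 1\le s_0<s_1<\cdots. \tag{1.2}$$
Thus the number of jumps of a given size is bounded in advance, whatever the mappings and the dimension. Such bounds are a strong substitute for a rate of convergence when no rate is available; see [8].

Less is known in Banach spaces. The strong convergence theorems of Reich [9] and of Chidume and Zegeye [10] assume smoothness of the norm. Kohlenbach and Sipoş [11] obtained a rate of metastability for Reich's theorem in spaces that are both uniformly convex and uniformly smooth. The hybrid method of Matsushita and Takahashi [12] works in uniformly convex smooth spaces, but its sets are not determined by finitely many evaluations. Bounds on jumps are known for linear ergodic averages in uniformly convex spaces [13] and for martingales in superreflexive spaces [14, 15].

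We ask in which Banach spaces an iteration with a property like (1.2) exists. To make this precise, call a *method* any deterministic rule of the following kind. It receives $C$ and $x_0\in C$. After seeing $n\ge0$ values $T\xi_0,\dots,T\xi_{n-1}$, it names an iterate $z_n\in C$ and the next evaluation point $\xi_n\in C$. No continuity or computability is required. Consider three properties:

- **(R)** $\|z_n-Tz_n\|\le\varphi(n)$ for all $n$, where $\varphi(n)\to0$.
- **(V$_q$)** $\sum_k\|z_{s_k}-z_{s_{k-1}}\|^q\le K$ for all $s_0<s_1<\cdots$.
- **(M)** For every $\varepsilon>0$ and $g:\mathbb N\to\mathbb N$ there is $m$ such that some $s\le m$ satisfies $\|z_n-z_s\|\le\varepsilon$ whenever $s\le n\le g(s)$.

Each is required for all $C$ of diameter at most $1$, all $x_0\in C$ and all nonexpansive $T:C\to C$, with $\varphi$, $K$ and $m$ independent of $C$, $x_0$ and $T$. Property (R) alone is attainable in every Banach space, by Lemma 1.1 below. Property (M) is uniform metastability. It follows from (V$_q$): we may assume $g(s)>s$, and at most $K\varepsilon^{-q}$ of the intervals $[g^k(0),g^{k+1}(0)]$ contain a jump larger than $\varepsilon$.

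We prove that *a method with* (R) *and* (V$_q$) *for some finite $q$ exists if and only if $X$ is superreflexive*. The same holds with (M) in place of (V$_q$). The positive part covers Lipschitzian pseudocontractions and needs no smoothness or strict convexity of the norm. Its residual is within logarithmic factors of the order $1/n$, which is optimal already in Hilbert spaces [16]. We also find the critical exponent in $L_p$, and we show that the problem for two mappings behaves quite differently.

The positive part uses the following recent theorem, available as a preprint with a Lean formalization.

**Theorem O** (see [17]). *Every nonexpansive self-mapping of a nonempty closed bounded convex subset of a real reflexive Banach space has a fixed point.*

We apply it once, in an ultrapower of $X$. If $X$ is uniformly nonsquare, in particular uniformly convex or uniformly smooth, the older theorem in [18] suffices at that point.

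Several ideas come from earlier work. Approximating a solution by guesses that are revised when refuted is standard in computable analysis [8, 19], and ultraproducts are used to obtain uniform bounds in [20]. The weighted series in the proof of Theorem 2.3 adapts an argument of Bruck [21]. The passage from one scale to a power bound is modelled on Pisier [14]. Our lower bounds use adversaries in the manner of Nemirovsky and Yudin [22]. One of them uses the sequences of Brunel and Sucheston [23], whose relevance to fixed points was observed in [24].

Recall that $Y$ is *finitely representable* in $X$ if every finite-dimensional subspace of $Y$ embeds in $X$ with distortion arbitrarily close to $1$. The space $X$ is *superreflexive* if every such Banach space $Y$ is reflexive. In that case all ultrapowers of $X$ are reflexive [25]. We need three lemmas, of which the first is essentially known.

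**Lemma 1.1.** *Let $T:C\to C$ be an $L$-Lipschitzian pseudocontraction, $L\ge1$. For $\lambda>0$ and $x\in C$ there is a unique $J_\lambda x\in C$ with $J_\lambda x+\lambda AJ_\lambda x=x$. The mapping $J_\lambda$ is nonexpansive, $F(J_\lambda)=F(T)$, and $\|x-J_\lambda x\|\le\lambda\|Ax\|$. For $0<\lambda\le\mu$,*
$$\|J_\lambda x-J_\mu x\|\le\|x-J_\mu x\|,\qquad \|J_\lambda J_\mu x-J_\mu x\|\le\frac\lambda\mu\|x-J_\mu x\|. \tag{1.3}$$
*For $\lambda\ge1$, a point of $C$ within $\varepsilon$ of $J_\lambda x$ can be computed by convex combinations from at most*
$$1+\lceil\log_2(8L\lambda)\rceil\,\big\lceil4L\lambda\log(1+\lambda\|Ax\|/\varepsilon)\big\rceil \tag{1.4}$$
*evaluations of $T$.*

*Proof.* Uniqueness, nonexpansiveness and the bound $\|x-J_\lambda x\|\le\lambda\|Ax\|$ follow from (1.1). Put $h=1/(2L)$. For $\lambda\le h$, the point $J_\lambda x$ is the fixed point of the $\frac12$-contraction $y\mapsto(x+\lambda Ty)/(1+\lambda)$. For $\lambda>h$, put $\tau=h/\lambda$. Then $J_\lambda x$ is the fixed point of the $(1-\tau)$-contraction $\Phi y=J_h(\tau x+(1-\tau)y)$.

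The first inequality in (1.3) follows from the identity $J_\mu x=J_\lambda\big(\frac\lambda\mu x+(1-\frac\lambda\mu)J_\mu x\big)$. The second follows from $\mu AJ_\mu x=x-J_\mu x$.

For (1.4), iterate $\Phi$ from $x$. Approximate each $\Phi y$ by $\lceil\log_2(4/\tau)\rceil$ steps of the inner $\frac12$-contraction, started at $y$. The error is at most $\frac\tau4\|y-\Phi y\|\le\frac\tau2\|y-J_\lambda x\|$. Each outer step therefore multiplies the distance to $J_\lambda x$ by at most $1-\tau/2$. The initial distance is at most $\lambda\|Ax\|$. ∎

**Lemma 1.2** (see [23] and [26, Section 2]). *If $X$ is not superreflexive, there is a norm $|\cdot|$ on the finitely supported sequences, finitely representable in $X$, such that*
$$\Big|\sum_ia_ie_{\sigma(i)}\Big|\le\Big|\sum_ia_ie_i\Big| \tag{1.5}$$
*for every nondecreasing $\sigma:\mathbb N\to\mathbb N$.*

Inequality (1.5) combines the spreading invariance and the subadditivity of an equal-signs-additive basis. The last lemma lets an adversary modify a mapping without changing its earlier answers.

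**Lemma 1.3.** *Let $\Delta$ be a convex subset of a normed space, and let $P,Q:\Delta\to\Delta$ be $\ell$-Lipschitzian with $\ell\le2$. Suppose $\|P\xi-Q\xi\|\le\rho$ on a nonempty finite set $\Xi\subset\Delta$, where $\rho>0$. For every $B>1$ there is an $(\ell+5/\log B)$-Lipschitzian $G:\Delta\to\Delta$ such that $G=P$ on $\Xi$ and $\|Gx-Qx\|\le5B\rho$ on $\Delta$.*

*Proof.* Put $d(x)=\max\{\rho,\operatorname{dist}(x,\Xi)\}$, so that $\|Px-Qx\|\le5d(x)$. Define
$$\chi(x)=\Big(1-\frac{\log(d(x)/\rho)}{\log B}\Big)_+,\qquad G=\chi P+(1-\chi)Q.$$
Then $\chi=1$ on $\Xi$ and $\chi=0$ where $d\ge B\rho$. This gives the last two assertions. If $d(x)\le d(y)$, then $|\chi(x)-\chi(y)|\le\|x-y\|/(d(x)\log B)$. The Lipschitz bound now follows from
$$Gx-Gy=\chi(y)(Px-Py)+(1-\chi(y))(Qx-Qy)+(\chi(x)-\chi(y))(Px-Qx).\qquad∎$$

## 2. Main Result

Let $T:C\to C$ be an $L$-Lipschitzian pseudocontraction, $L\ge1$, and let $x_0\in C$. We assume that a number $D>0$ is given with
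$$\|J_\lambda x_0-x_0\|\le D,\qquad\forall\lambda>0. \tag{2.1}$$
This holds if $\operatorname{diam}C\le D$, and also if $\operatorname{dist}(x_0,F(T))\le D/2$.

The algorithm maintains one guess for a fixed point at each of several scales. It keeps a guess until a resolvent with a larger parameter moves it too far.

Fix triples $(a_k,b_k,i_k)\in\{0,\dots,k-1\}^3$, $k\ge1$, among which every triple of nonnegative integers occurs infinitely often. For example, list all triples with entries below $1$, then all with entries below $2$, and so on.

**Algorithm 2.1.** Choose $\theta\in(0,\frac12]$ and one of the rules (A), (B) below. Put
$$R_0=I,\qquad R_t=J_{2^t}\ \ (t\ge1),\qquad r_j=\theta^jD,\qquad\varepsilon_t=\frac{\theta^tD}{1+L}.$$
In round $t$, every resolvent value is computed within $\varepsilon_t$ by Lemma 1.1. A hat denotes the computed value.

The algorithm keeps a stack of levels. Level $0$ has the permanent center $c_0=x_0$, and initially it is the only level. Each level $j\ge1$ stores its own points $u_0,\dots,u_k$ and integers $0=t_0<\dots<t_k$. Its center is $c_j=u_k$. Round $t=1,2,\dots$ has three steps.

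1. Test the existing levels $j=1,2,\dots$ in order. Level $j$ *fails* if $\|\widehat R_tc_j-c_j\|>r_j$. Let $j(t)$ be the first level that fails or does not exist.
2. Output $x_t=\widehat R_tc_{j(t)-1}$.
3. If level $j(t)$ does not exist, open it with $k=0$ and $u_0=c_{j(t)-1}$. Otherwise delete all levels above $j(t)$. Then, at level $j(t)$, increase $k$ by one, put $t_k=t$, and append
$$\text{(A)}\quad u_k=\tfrac12\big(u_{a_k}+\widehat R_{t_{i_k}}u_{b_k}\big),\qquad\text{or}\qquad\text{(B)}\quad u_k=\widehat R_{t_k}u_{k-1}.$$

To analyze a single level, define a *chain of length $n$* as follows. It consists of a Lipschitzian pseudocontraction of a closed convex subset of $X$, a number $r>0$, integers $0=t_0<\dots<t_n$, and points $u_0,\dots,u_n$ of the domain. With $\rho=2r/\theta$, we require for $1\le k\le n$ that
$$\|R_{t_k}u_0-u_0\|\le\rho,\qquad\|R_{t_k}u_{k-1}-u_{k-1}\|\ge\frac r2,\qquad\|u_k-v_k\|\le2^{-k}r. \tag{2.2}$$
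Here $v_k$ is the right-hand side of the chosen rule with exact resolvents. Nonexpansiveness gives $\|v_k-u_0\|\le\max_{l<k}\|u_l-u_0\|+\rho$. Hence
$$\|u_k-u_0\|\le2k\rho. \tag{2.3}$$

**Lemma 2.2.** *Fix $\theta$ and a rule. Suppose that every chain in $X$ has length less than an integer $\nu\ge2$, and let $\nu\theta^q<1$. Under (2.1), the sequence $\{x_t\}$ converges strongly to a fixed point of $T$. Moreover, for a constant $K=K(\nu,\theta,q)$:*

(a) *$\sum_k\|x_{s_k}-x_{s_{k-1}}\|^q\le KD^q$ whenever $0\le s_0<s_1<\cdots$;*

(b) *for $t\ge1$ we have $\|x_t-Tx_t\|\le2^{1-t}D$, and the first $t$ rounds use at most $KL2^t(t+\log L)^3$ evaluations of $T$.*

*Proof.* After round $t$ the top level is $j(t)$, so $j(t)\le t$. Level $j$ is therefore tested only when $t\ge j+1$, and then $\varepsilon_t\le r_j/4$. Passing the test implies $\|R_tc_j-c_j\|\le\frac54r_j$. Failing implies $\|R_tc_j-c_j\|\ge\frac34r_j$.

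Consider level $j\ge1$ between its opening and its deletion, if any. During this period $u_0=c_{j-1}$. Whenever level $j$ fails, level $j-1$ has just passed, or it is level $0$ and (2.1) applies. The $k$th failure occurs in a round $t_k\ge j+k$, so $\varepsilon_{t_k}\le2^{-k}r_j$. Thus the stored data form a chain with $r=r_j$ and $\rho=2r_{j-1}$. The level fails fewer than $\nu$ times in this period, and (2.3) gives
$$\|c_j-c_{j-1}\|\le4\nu r_{j-1}. \tag{2.4}$$

Each such period contains at most $\nu$ rounds with $j(t)=j$, counting the opening. Level $1$ is opened once, and level $j+1$ is opened in round $t$ only if $j(t-1)=j$. By induction, at most $\nu^j$ rounds have $j(t)=j$. Hence
$$E_j=\{0\}\cup\{t\ge1:j(t)\le j\}$$
has at most $2\nu^j$ elements.

If $j(t)>j$, then $c_j$ does not change in round $t$. Also $\|x_t-c_{j(t)-1}\|\le2r_{j(t)-1}$, so (2.4) gives
$$\|x_t-c_j\|\le2r_j+8\nu r_j\le9\nu r_j.$$
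Taking $j=0$ shows that all distances $\|x_s-x_t\|$ are at most $18\nu r_0$. For $j\ge1$, we obtain $\|x_s-x_t\|\le18\nu r_j$ whenever $[s,t]$ misses $E_j$.

An integer belongs to at most two intervals $[s_{k-1},s_k]$. So at most $4\nu^j$ of the increments in (a) exceed $18\nu r_j$. Their $q$th powers sum to at most
$$\sum_{j\ge1}4\nu^j(18\nu r_{j-1})^q=\frac{4\nu(18\nu D)^q}{1-\nu\theta^q}.$$
This proves (a), and it shows that $\{x_t\}$ is a Cauchy sequence.

For $c=c_{j(t)-1}$ we have $\|c-R_tc\|\le D$. Therefore
$$\|Ax_t\|\le\|AR_tc\|+(1+L)\varepsilon_t\le2^{1-t}D,$$
and the limit is a fixed point.

Finally, round $t$ computes at most $t+1$ resolvent values, with parameters at most $2^t$. By (2.3) and (2.4), their arguments $y$ lie within $8\nu D$ of $x_0$. Since
$$\|Ax_0\|\le\|AJ_1x_0\|+(1+L)\|x_0-J_1x_0\|\le(2+L)D,$$
we have $\|Ay\|\le(1+L)(8\nu+2)D$. By (1.4), each value costs $O(L2^t(t+\log L)^2)$ evaluations. Summation proves (b). ∎

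We can now prove the main convergence theorem.

**Theorem 2.3.** *Let $X$ be superreflexive. There are finite constants $q$ and $K$, depending only on $X$, with the following property. Let $T$ be an $L$-Lipschitzian pseudocontraction, $L\ge1$, of a closed convex set $C\subset X$, and let $x_0,D$ satisfy (2.1). Then Algorithm 2.1, with $\theta=\frac12$ and rule* (A), *converges strongly to a fixed point of $T$ and satisfies* (a) *and* (b).

*Proof.* It suffices to bound the lengths of chains by some $\nu$, since Lemma 2.2 then applies with $q=1+\log_2\nu$. Suppose instead that there is a chain of length $n$ for every $n$. Mark its data by a superscript $n$. After translation and rescaling, we may assume $u_0^n=0$ and $r^n=1$, so that $\rho^n=4$.

Let $Y$ be the ultrapower of $X$ along a free ultrafilter on $\mathbb N$. Let $\widetilde C\subset Y$ be the closure of the set of classes of bounded sequences $(y^n)$ with $y^n\in C^n$. For fixed $k$, the data with index $k$ exist for all $n\ge k$. By (2.3), the sequence $(u_k^n)_n$ defines a point $u_k\in\widetilde C$. By (2.2), the mappings $R^n_{t_k^n}$ induce a nonexpansive mapping $P_k:\widetilde C\to\widetilde C$. We have $P_0=I$, $u_0=0$ and, for $k\ge1$,
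$$\|P_k0\|\le4,\qquad\|P_ku_{k-1}-u_{k-1}\|\ge\tfrac12,\qquad\big\|u_k-\tfrac12(u_{a_k}+P_{i_k}u_{b_k})\big\|\le2^{-k}. \tag{2.5}$$
Since $t_l^n-t_k^n\ge l-k$ for $1\le k\le l$, the inequalities (1.3) give
$$\|P_ky-P_ly\|\le\|y-P_ly\|,\qquad\|P_kP_ly-P_ly\|\le2^{k-l}\|y-P_ly\|. \tag{2.6}$$

Let $Z$ be the closure of $\{u_k:k\ge0\}$. Every triple occurs infinitely often, so (2.5) and continuity imply
$$\tfrac12(y+P_iz)\in Z,\qquad\forall y,z\in Z,\ i\ge0.$$
Taking $i=0$ shows that $Z$ is convex. Iterating $y\mapsto\frac12(y+P_iz)$ shows that $P_iz\in Z$.

To see that $Z$ is bounded, put $f(y)=\limsup_l\|y-P_l0\|$. This function is convex and $1$-Lipschitzian, and $f(0)\le4$. The second inequality in (2.6) gives $f(P_ky)\le f(y)$. By (2.5),
$$f(u_k)\le\max_{l<k}f(u_l)+2^{-k}.$$
Hence $f\le5$ on $Z$. It follows that $\|y\|\le9$ on $Z$, and so $\operatorname{diam}Z\le18$.

Now define the nonexpansive mapping
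$$S=\sum_{l\ge1}\Big(\frac1{l!}-\frac1{(l+1)!}\Big)P_l:Z\to Z.$$
Since $Y$ is reflexive, Theorem O gives $y\in Z$ with $Sy=y$. Put $d_k=\|y-P_ky\|$. Write $y-P_ky$ as the corresponding weighted sum of the vectors $P_ly-P_ky$. Those with $l<k$ have norm at most $d_k$ by (2.6), and those with $l>k$ have norm at most $18$. Thus
$$d_k\le\Big(1-\frac1{k!}\Big)d_k+\frac{18}{(k+1)!},\qquad\text{so}\qquad d_k\le\frac{18}{k+1}.$$
By (2.6), $d_i\le2d_k$ for $i\le k$. Letting $k\to\infty$ shows that every $P_i$ fixes $y$.

Choose $k\ge1$ with $\|u_{k-1}-y\|<\frac14$. Then $\|P_ku_{k-1}-u_{k-1}\|<\frac12$, which contradicts (2.5). ∎

In spaces with convexity of power type, the simpler rule (B) gives explicit exponents without Theorem O.

**Theorem 2.4.** *Suppose that for some $p\ge2$ and $c>0$,*
$$\Big\|\frac{x+y}2\Big\|^p+c\|x-y\|^p\le\frac{\|x\|^p+\|y\|^p}2,\qquad\forall x,y\in X. \tag{2.7}$$
*For every $q>p$ there are $\theta$ and $K$, depending only on $p,c,q$, such that Algorithm 2.1 with rule* (B) *satisfies all conclusions of Lemma 2.2 under (2.1).*

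*Proof.* Take a chain of length $n\ge1$. Put $z=R_{t_n}u_0$ and $\eta_k=2^{k-n}\rho$. Then $\|u_0-z\|\le\rho$, $2^{t_k}\|Az\|\le\eta_k$, and $\sum_{k=1}^n\eta_k\le2\rho$. Applying (1.1) to $v_k$ and $z$, with $\lambda=2^{t_k}$ and with $\lambda=2^{t_k-1}$, gives
$$\|v_k-z\|\le\|u_{k-1}-z\|+\eta_k,\qquad\|v_k-z\|\le\Big\|\frac{u_{k-1}+v_k}2-z\Big\|+\eta_k.$$
By the first inequality and (2.2), all $u_k$ and $v_k$ lie within $4\rho$ of $z$.

On $[0,4\rho]$ the function $s^p$ has Lipschitz constant $\Lambda=p(4\rho)^{p-1}$. The second inequality, (2.2) and (2.7) therefore yield
$$2c(r/2)^p\le\|u_{k-1}-z\|^p-\|u_k-z\|^p+\Lambda(2\eta_k+2^{-k}r).$$
Summing over $k$, we obtain $2nc(r/2)^p\le\rho^p+5\Lambda\rho\le2p(4\rho)^p$. Hence $n\le(p/c)(16/\theta)^p$. We may thus take $\nu=O(\theta^{-p})$, and then $\nu\theta^q<1$ for small $\theta$. ∎

We turn to the converse, which applies to all methods in the sense of Section 1.

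**Theorem 2.5.** *Suppose that $X$ is not superreflexive. For every method and every $m\ge1$, there are a finite-dimensional simplex $C\subset X$ of diameter at most $1$, a point $x_0\in C$, and a strict contraction $T:C\to C$ such that*
$$\|y-z_s\|+(s+1)\|y-Ty\|\ge\tfrac13,\qquad\forall y\in C,\ 0\le s\le m. \tag{2.8}$$
*Consequently, no method in $X$ has both* (R) *and* (M).

*Proof.* Choose successively $\gamma=1/(40(m+1))$, a number $B>1$ with $5m/\log B\le\gamma$, and $\delta=\gamma(6B)^{-m}$. Put $k=\lceil2/\delta\rceil$ and $M=(k+2)^{m+1}$.

Take the norm of Lemma 1.2, normalized by $|e_1-e_2|=1$. Identify $\operatorname{span}\{e_1,\dots,e_M\}$ with a subspace of $X$ in such a way that
$$\|y\|\le|y|\le(1+\gamma)\|y\|.$$
Let $C=\operatorname{conv}\{e_1,\dots,e_M\}$ and $x_0=e_1$. By (1.5), $|e_i-e_j|=1$ for $i\ne j$, so $C$ has diameter at most $1$ in both norms.

For $y\in C$, let $y(W)$ be the sum of its coordinates in $W$. If $W$ is an initial interval, apply (1.5) with a two-valued $\sigma$ to obtain $|y(W)-y'(W)|\le|y-y'|$. Hence, for every interval $W$,
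$$|y(W)-y'(W)|\le2|y-y'|,\qquad\forall y,y'\in C. \tag{2.9}$$

We construct the answers while the method runs. Start with $W_{-1}=\{1,\dots,M\}$. At step $n=0,\dots,m$, the method names $z_n$ and $\xi_n$. Divide $W_{n-1}$ into $k+2$ equal consecutive intervals. Among the $k$ inner ones, choose $W_n$ with
$$z_n(W_n)+\xi_n(W_n)\le\delta. \tag{2.10}$$

Define $\sigma_n$ as follows. For $0\le l\le n$, it sends the indices of $W_{l-1}$ to the left of $W_l$ to $\min W_l$, and those to the right of $W_l$ to $\max W_l$. It fixes all indices in $W_n$. Since $\sigma_n$ is nondecreasing, the linear mapping $S_ne_i=e_{\sigma_n(i)}$ is a $|\cdot|$-nonexpansive self-mapping of $C$. For $n\ge1$, the maps $\sigma_n$ and $\sigma_{n-1}$ agree outside $W_{n-1}$. By (2.10),
$$|S_n\xi_l-S_{n-1}\xi_l|\le\xi_l(W_{n-1})\le\delta,\qquad l<n. \tag{2.11}$$

Put $G_0=S_0$. For $n\ge1$, obtain $G_n$ from Lemma 1.3, in the norm $|\cdot|$, with
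$$P=G_{n-1},\qquad Q=S_n,\qquad\Xi=\{\xi_0,\dots,\xi_{n-1}\},\qquad\rho=\rho_n:=(6B)^{n-1}\delta.$$
The hypothesis on $\Xi$ follows from (2.11) when $n=1$. For $n>1$ it follows by induction from (2.11) and $5B\rho_{n-1}+\delta\le\rho_n$. The mapping $G_n$ is $(1+5n/\log B)$-Lipschitzian and lies uniformly within $5B\rho_n\le\gamma$ of $S_n$. Answer the query $\xi_n$ with $(1-3\gamma)G_n\xi_n+3\gamma e_1$.

Later modifications preserve this answer. So all the answers agree with
$$T=(1-3\gamma)G_m+3\gamma e_1.$$
In the norm of $X$, this mapping has Lipschitz constant at most $(1-3\gamma)(1+\gamma)^2<1$. Moreover, $|Ty-S_my|\le4\gamma$ on $C$.

For $0\le l\le m$, we have $\sigma_m(i)\in W_l$ exactly when $i\in W_{l-1}$. Hence $(S_my)(W_l)=y(W_{l-1})$. By (2.9) and induction,
$$y(W_s)\ge1-2(s+1)|y-S_my|.$$
Since $z_s(W_s)\le\delta\le\gamma$, another use of (2.9) gives
$$|y-z_s|+(s+1)|y-S_my|\ge\frac{1-\gamma}2.$$
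The left-hand side of (2.8) is therefore at least
$$\frac1{1+\gamma}\Big(\frac{1-\gamma}2-4(m+1)\gamma\Big)>\frac13.$$

Finally, assume (R), and choose $g(s)>s$ with $(s+1)\varphi(g(s))\le\frac1{12}$. Taking $y=z_{g(s)}$ in (2.8) gives $\|z_{g(s)}-z_s\|\ge\frac14$ for every $s\le m$. The function $g$ does not depend on $m$, so (M) fails. ∎

The exponent itself is also restricted by the geometry of $X$.

**Theorem 2.6.** *Let $\ell_p$, $1\le p<\infty$, be finitely representable in $X$. If a method in $X$ has* (R) *and* (V$_q$), *then $q\ge p$.*

*Proof.* Fix $k\ge1$, and put $s_0=m_0=0$ and $n_0=1$. For $i=1,\dots,k$, choose an integer $n_i\ge\max\{n_{i-1},2s_{i-1}\}$ and put
$$m_i=m_{i-1}+n_i,\qquad w_j=\tfrac12(kn_i)^{-1/p}\quad(m_{i-1}<j\le m_i).$$
Then choose $s_i>s_{i-1}$ with $m_i\varphi(s_i)\le w_{m_i}/16$. Put $m=m_k$. The weights $w_j$ are nonincreasing, and $(\sum_jw_j^p)^{1/p}=\frac12$.

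Let $\delta=w_m/(16m)$ and $M>m+2m\delta^{-p}$. Identify $(\ell_p^M,|\cdot|)$ with a subspace of $X$ such that $\|y\|\le|y|\le(1+\delta)\|y\|$. Take $C=\{y:|y|\le\frac12\}$ and $x_0=0$.

For $j=1,\dots,m$, once $z_{j-1}$ and $\xi_{j-1}$ have been named, choose a new coordinate $\pi(j)$ at which all $z_n,\xi_n$ with $n<j$ have absolute value at most $\delta$. This is possible because each point of $C$ has at most $\delta^{-p}$ larger coordinates. Define $T=(1-\delta)G$, where
$$Gy=w_1e_{\pi(1)}+\sum_{j=2}^m\min\{w_j,(y_{\pi(j-1)}-\delta)_+\}\,e_{\pi(j)}.$$
At $\xi_n$ the terms with $j>n+1$ vanish, so each answer uses only coordinates already chosen. The mapping $G$ is $|\cdot|$-nonexpansive and maps $C$ into itself. Hence $T$ is a strict contraction in the norm of $X$.

Induction on $j$ gives $y_{\pi(j)}\ge w_j-j(|y-Gy|+\delta)$. For $y=z_{s_i}$ we have $|y-Gy|\le2\varphi(s_i)+\delta$, and so $y_{\pi(j)}\ge\frac34w_j$ for $m_{i-1}<j\le m_i$. At least half of these $j$ exceed $s_{i-1}$. For those $j$, the coordinate $\pi(j)$ of $z_{s_{i-1}}$ is at most $\delta\le\frac14w_j$. Therefore
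$$\|z_{s_i}-z_{s_{i-1}}\|\ge\tfrac18(2k)^{-1/p},\qquad i=1,\dots,k.$$
Property (V$_q$) gives $k\,8^{-q}(2k)^{-q/p}\le K$ for all $k$, which forces $q\ge p$. ∎

**Corollary 2.7.** *For a real Banach space $X$, the following are equivalent:*

1. *$X$ is superreflexive.*
2. *Some method in $X$ has* (R) *and* (V$_q$) *for a finite $q$.*
3. *Some method in $X$ has* (R) *and* (M).

*If $X$ is an infinite-dimensional $L_p$ space, $1<p<\infty$, the infimum of the exponents in* 2 *is $\max\{2,p\}$.*

*Proof.* Assume 1. Run Algorithm 2.1 with $L=D=1$, and let $z_n$ be the output of the last round completed within $n$ evaluations, or $x_0$ if there is none. Theorem 2.3 gives 2. We showed in Section 1 that 2 implies 3, and Theorem 2.5 shows that 3 implies 1.

The space $L_p$ satisfies (2.7) with exponent $\max\{2,p\}$ [27], so Theorem 2.4 gives the upper bound. Both $\ell_p$ and, by Dvoretzky's theorem, $\ell_2$ are finitely representable in it. Theorem 2.6 gives the lower bound. ∎

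We now return to finite families, the setting of Theorem CW.

**Theorem 2.8.** *Let $X$ be superreflexive and strictly convex. Let $T_1,\dots,T_N:C\to C$ be $L$-Lipschitzian pseudocontractions, $L\ge1$, with $\Omega=\bigcap_iF(T_i)\ne\emptyset$. Let $x_0\in C$, and let $D>0$ satisfy $D\ge2\operatorname{dist}(x_0,\Omega)$. Put*
$$S=\frac1N\sum_{i=1}^NS_i,\qquad S_i=\big(I+h(I-T_i)\big)^{-1},\qquad h=\frac1{2L}.$$
*Then Algorithm 2.1 for $S$, with $\theta=\frac12$ and rule* (A), *can be carried out with finitely many evaluations of the $T_i$ per round. It converges strongly to a point of $\Omega$ and satisfies* (a) *with the constants of Theorem 2.3.*

*Proof.* The mapping $S$ is nonexpansive, and $F(S)=\Omega$ by Bruck's argument [28]. Indeed, if $Sx=x$ and $z\in\Omega$, then
$$\|x-z\|\le\frac1N\sum_i\|S_ix-z\|\le\|x-z\|.$$
Strict convexity forces all the $S_ix$ to coincide, and hence to equal $x$.

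The resolvent of $I-S$ at $x$ is the fixed point of $y\mapsto(x+\lambda Sy)/(1+\lambda)$. It lies within $\lambda h\max_i\|x-T_ix\|$ of $x$. Each $S_iy$ is the fixed point of a $\frac12$-contraction and lies within $h\|y-T_iy\|$ of $y$. Inexact Picard iteration therefore computes the resolvent to any prescribed accuracy with finitely many evaluations. Convergence and (a) use only this accuracy. ∎

Strict convexity cannot simply be omitted. For $0<\kappa\le1$, let $X_\kappa=\ell_2\times\mathbb R$ with the norm
$$\|(u,t)\|=\max\Big\{\|u\|_2,\ \Big(\frac{\|u\|_2^2+t^2}{1+\kappa^2}\Big)^{1/2}\Big\}.$$
This norm is within a factor $\sqrt{1+\kappa^2}$ of a Hilbert norm. In the next theorem, each evaluation returns the values of both mappings.

**Theorem 2.9.** *Let $C=\{(u,t)\in X_\kappa:\|u\|_2\le2,\ 0\le t\le1\}$. For every method and every $x_0\in C$, there are nonexpansive $T_1,T_2:C\to C$ with exactly one common fixed point such that the iterates do not converge weakly to that point.*

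*Proof.* For a $\kappa$-Lipschitzian $g:\ell_2\to[0,1]$, the mappings
$$T_1(u,t)=(u,g(u)),\qquad T_2(u,t)=(u,0)$$
are nonexpansive. Their common fixed points are the points $(u,0)\in C$ with $g(u)=0$. We construct $g$ while the method runs.

Let $f_0,f_1,\dots$ be an orthonormal sequence in $\ell_2$. Each index $k\ge0$ has a current closed ball, initially $B(f_k,\frac14)$. Start with $g\equiv\kappa/28$. We maintain that $g$ is positive and $\kappa$-Lipschitzian, and that it equals $\kappa\rho/7$ on each current ball of radius $\rho$.

To *lower* an index with current ball $B(a,\rho)$, choose a unit vector $e$ orthogonal to $u-a$ for every point $(u,t)$ evaluated so far. Put $a'=a+\rho e/2$, and subtract from $g$ the function
$$u\mapsto\frac{\kappa\rho}8\min\Big\{1,\Big(2-\frac{8\|u-a'\|_2}\rho\Big)_+\Big\}.$$
The new current ball is $B(a',\rho/8)$. The subtracted function is $\kappa$-Lipschitzian and is supported in the interior of $B(a,\rho)$, where $g$ was constant. So the stated properties persist. Earlier answers are unchanged, because $\|u-a'\|_2\ge\rho/2$ at every evaluated point.

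Begin with $k=1$. At step $n$, answer $\xi_n$ with the current $g$, and then lower $k$. Write $z_n=(u_n,t_n)$. If $\langle u_n,f_0\rangle\le\frac12$, also lower $0$ and increase $k$ by one.

The functions decrease to a $\kappa$-Lipschitzian limit $g\ge0$ that agrees with all the answers. A point is a zero of $g$ exactly when it lies in all the successive balls of an index that is lowered infinitely often. There are two cases.

If $k$ is eventually constant, only its final value is lowered infinitely often. The unique zero $u^*$ then satisfies $\langle u^*,f_0\rangle\le\frac14$, whereas $\langle u_n,f_0\rangle>\frac12$ for all large $n$.

Otherwise, only $0$ is lowered infinitely often. The unique zero then satisfies $\langle u^*,f_0\rangle\ge\frac34$, whereas $\langle u_n,f_0\rangle\le\frac12$ for infinitely many $n$.

In neither case does $z_n$ converge weakly to $(u^*,0)$. ∎

**Remark 2.10.** Theorems 2.3 and 2.8 carry the strong convergence in Theorem CW, and the bound (1.2) with a suitable exponent, far beyond Hilbert spaces. Unlike Theorem CW, they require the bound $D$ and do not identify the limit as the nearest fixed point.

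The proof of Theorem 2.3 is unchanged if the chains lie in different spaces whose ultraproduct is reflexive. Hence $q$ and $K$ can be chosen uniformly, for example, over all spaces within a given Banach–Mazur distance of a Hilbert space, regardless of dimension. That proof gives no numerical value for $q$.

We have not determined whether the infimum in Corollary 2.7 is attained, or exactly which spaces admit a convergent method for two mappings. Our lower bounds concern deterministic methods only.
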